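# ONLINE FRACTIONAL KNAPSACK WITH PREDICTIONS: PREBUYING IS AN AVERAGE OF TWO PACKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online fractional knapsack, suppose the algorithm is told the smallest unit value used by the offline optimum. A "prebuying" algorithm is then known to achieve the optimal competitive ratio $1+\hat\omega$ when unit values are distinct, where $\hat\omega$ is the weight of the item with that value. We give a short proof of this theorem for the same algorithm. Its output is a weighted average of two packings, one of which may take more of an item than is available. The capacity bound and the competitive ratio both follow from this identity, without case analysis. The same identity proves the later extension to repeated unit values, with ratio $1+\min\{1,\hat\omega\}$.

## 1 INTRODUCTION

In the online fractional knapsack problem (OFKP), items appear one at a time, and an algorithm must decide on the spot how much of each to place in a knapsack of fixed capacity. Its profit is compared with the best profit in hindsight. If all that is known is that unit values lie in $[L,U]$, the best competitive ratio is $1+\ln(U/L)$ (Zhou et al., 2008; Sun et al., 2020).

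The paper *Online Fractional Knapsack with Predictions*, cited here as [S], shows that one predicted number removes the dependence on $U/L$. That number is the *critical value* $\hat v$, the smallest unit value in the optimal packing. Let $\hat\omega$ be the total weight offered at this value. The main theorem of [S], its Theorem 3.4, says that the algorithm `PPA-a` is $(1+\hat\omega)$-competitive when unit values are distinct. This matches a lower bound in the same paper. Daneshvaramoli et al. (2025) later handled repeated values with a related algorithm, `PP-a`.

This note contributes a simpler analysis. All the algorithms and theorems come from those two papers. The proof in [S] expands the algorithm's total weight and its total profit separately, and splits each calculation into two cases, over eighteen displays. We replace both calculations with the identity

$$x=\frac{y+\hat\omega z}{1+\hat\omega}.$$

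Here $x$ is the algorithm's output and $y$ consists of all items above the critical value. The vector $z$ copies $y$ until the critical item arrives, takes just enough of that item to have earned at least $\hat v$, and stops. The key is to let $z$ ignore the size of the critical item. That constraint has to hold only for the average, where the coefficient $\hat\omega$ restores it.

Theorem 3.3 is the main theorem of [S]. We also prove the extension to repeated values, the matching lower bound, and the guarantee for interval predictions. No proof relies on an outside result.

## 2 PROBLEM FORMULATION, PRELIMINARIES, AND PREDICTION MODEL

### 2.1 ONLINE FRACTIONAL KNAPSACK PROBLEM

An instance $\mathcal I$ is a sequence of $n$ items with unit values $v_i>0$ and weights $0<w_i\le 1$. For a vector $x\in\mathbb R^n$, write

$$W(x)=\sum_i x_i \qquad\text{and}\qquad P(x)=\sum_i v_ix_i$$

for its weight and profit. Both are linear in $x$. The vector is *feasible* if it satisfies the *capacity bound* $W(x)\le1$ and the *item bounds* $0\le x_i\le w_i$. Let $\mathrm{OPT}(\mathcal I)$ be the largest profit of a feasible vector.

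An online algorithm fixes $x_i$ after seeing items $1,\dots,i$, without knowing $n$. It is *$c$-competitive* on a class of instances if, on each of them, its output is feasible and $c\,P(x)\ge\mathrm{OPT}(\mathcal I)$. For a randomized algorithm, $P(x)$ is replaced by its expectation.

### 2.2 PREDICTION MODEL

Fix an optimal solution $x^\star$. We do not assume that it fills the knapsack.

**Definition 2.1** (Critical value and weight)**.** *Let $\hat v=\min\{v_i:x_i^\star>0\}$. Item $i$ is high, critical, or low according as $v_i>\hat v$, $v_i=\hat v$, or $v_i<\hat v$. Let $\hat\omega>0$ be the total weight of the critical items, and put $m=\min\{1,\hat\omega\}$.*

**Prediction Model I** (Perfect prediction)**.** *The algorithm receives $\hat v$ in advance, but not $\hat\omega$.*

**Prediction Model II** (Interval prediction)**.** *The algorithm receives numbers $\ell,u$ with $\ell\le\hat v\le u$.*

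Let $y$ be the packing of all high items: $y_i=w_i$ if item $i$ is high, and $y_i=0$ otherwise. In Model I, $y_i$ is known when item $i$ arrives.

The solution $x^\star$ takes every high item in full, since otherwise moving weight to that item from a critical one would increase the profit. The rest of $x^\star$ is critical weight, at most $m$ in total. Hence

$$W(y)\le1 \qquad\text{and}\qquad \mathrm{OPT}(\mathcal I)\le P(y)+m\hat v. \tag{1}$$

## 3 ALGORITHMS WITH PERFECT PREDICTION

### 3.1 LOWER BOUND RESULTS

The following bound sets the target for this section.

**Theorem 3.1** ([S], Theorem 3.1)**.** *Fix $\hat\omega>0$. If a deterministic or randomized algorithm with a perfect prediction is $c$-competitive on instances of critical weight $\hat\omega$, then $c\ge1+\min\{1,\hat\omega\}$. For $\hat\omega\le1$, this holds even on instances with distinct unit values.*

The proof, which follows [S], is in Appendix A.2.1.

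### 3.2 PERFECT-PREDICTION-BASED ALGORITHMS

The bound $P(y)+m\hat v$ in (1) suggests mixing one part of $y$ with $m$ parts of any packing worth at least $\hat v$.

**Lemma 3.2** (Averaging)**.** *Suppose that*

$$x=\frac{y+mz}{1+m},\qquad W(z)\le1,\qquad P(z)\ge\hat v. \tag{2}$$

*Then $W(x)\le1$ and $(1+m)P(x)\ge\mathrm{OPT}(\mathcal I)$.*

*Proof.* By linearity and (1), we have $(1+m)W(x)=W(y)+mW(z)\le1+m$ and $(1+m)P(x)\ge P(y)+m\hat v\ge\mathrm{OPT}(\mathcal I)$. □

The lemma places no item bounds on $z$.

**`PPA-a`:** *Prebuying with distinct unit values.* There is now exactly one critical item, say item $k$, so $m=\hat\omega=w_k$. The algorithm recognizes this item, and learns $\hat\omega$, when it arrives. Algorithm 1 is Algorithm 3 of [S] in our notation.

---

**Algorithm 1** `PPA-a`, with input $\hat v$

1. For each item $i$ before the critical item, take $x_i=y_i$. Let $s$ be the profit collected in this phase.
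2. At the critical item $k$, take $x_k=\dfrac{\hat\omega}{1+\hat\omega}\,t$, where $t=\max\{1-s/\hat v,\,0\}$.
3. For each later item $i$, take $x_i=\dfrac{y_i}{1+\hat\omega}$.

---

**Theorem 3.3** (Main theorem; [S], Theorem 3.4)**.** *On instances with distinct unit values, `PPA-a` with a perfect prediction is $(1+\hat\omega)$-competitive.*

*Proof.* Put

$$z=(y_1,\dots,y_{k-1},\,t,\,0,\dots,0).$$

Since $y_k=0$, the three lines of the algorithm say exactly that $x=(y+\hat\omega z)/(1+\hat\omega)$.

By definition, $t$ is the least nonnegative amount of item $k$ that makes $P(z)=s+\hat vt$ at least $\hat v$. Filling the leftover capacity $1-\sum_{i<k}y_i\ge0$ with item $k$ would achieve this, because the knapsack would then be full of items of unit value at least $\hat v$. So $t$ is at most the leftover capacity. Thus $W(z)\le1$ and $P(z)\ge\hat v$, and Lemma 3.2 gives the capacity bound and the ratio.

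The item bounds hold because $0\le x_k\le\hat\omega=w_k$, and $0\le x_i\le y_i\le w_i$ for $i\ne k$. □

**`PP-a`:** *Prebuying with repeated unit values.* Critical weight may now arrive in several pieces. The algorithm of Daneshvaramoli et al. (2025) records the critical weight $\omega_i$ seen so far, capped at $1$, so that $\omega_n=m$. We write $r_i$ for its unused capacity and merge its three branches into one formula.

---

**Algorithm 2** `PP-a`, with input $\hat v$

Start with $\omega_0=0$ and $r_0=1$. When item $i$ arrives:

1. Set $a_i=\min\{w_i,1-\omega_{i-1}\}$ if the item is critical, and $a_i=0$ otherwise. Set $\omega_i=\omega_{i-1}+a_i$.
2. Take $x_i=\dfrac{y_i+a_ir_{i-1}}{1+\omega_i}$, and set $r_i=r_{i-1}-x_i$.

---

**Theorem 3.4** (Daneshvaramoli et al., 2025, Theorem 3.3)**.** *On arbitrary instances, `PP-a` with a perfect prediction is $(1+\min\{1,\hat\omega\})$-competitive.*

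*Proof.* The update gives $(1+\omega_i)r_i=(1+\omega_{i-1})r_{i-1}-y_i$, which telescopes to

$$(1+\omega_i)\,r_i=1-\sum_{j\le i}y_j. \tag{3}$$

By (1), every $r_i$ therefore lies in $[0,1]$. Hence

$$0\le\frac{y_i}{1+m}\le x_i\le y_i+a_i\le w_i, \tag{4}$$

which includes the item bounds.

Define $z$ by $(1+m)x=y+mz$. It is nonnegative by (4), and it vanishes on low items. At $i=n$, equation (3) reads $(1+m)(1-W(x))=1-W(y)$, which says that $W(z)=1$. So $z$ fills the knapsack with items of unit value at least $\hat v$. Thus $P(z)\ge\hat v$, and Lemma 3.2 applies. □

## 4 ALGORITHMS WITH INTERVAL PREDICTION

The interval algorithm of [S] is an average of the same form.

**`IPA`:** *An interval-prediction-based algorithm.* Let $\mathcal A$ be an online algorithm for instances with unit values in $[\ell,u]$, with competitive ratio $\alpha$. Let $y'$ take every item of unit value above $u$ in full, and nothing else. Let $z$ be the output of $\mathcal A$ on the subsequence $\mathcal I_0$ of items with unit values in $[\ell,u]$, extended by zeros. Algorithm 4 of [S], called `IPA`, outputs

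$$x=\frac{y'+\alpha z}{1+\alpha}. \tag{5}$$

**Theorem 4.1** ([S], Theorem 4.1)**.** *If $\ell\le\hat v\le u$, then `IPA` is $(1+\alpha)$-competitive.*

*Proof Sketch of Theorem 4.1.* Both $y'$ and $z$ are feasible. The term $P(y')$ pays for the part of the optimum above $u$, and $\alpha P(z)$ pays for the rest. Appendix A.2.2 gives the details. □

## 5 CONCLUSION

Both prebuying algorithms output one part of the high items mixed with $m$ parts of a packing worth at least $\hat v$. These two parts match the two terms of the bound $\mathrm{OPT}\le P(y)+m\hat v$, which explains the optimal ratio $1+m$.

## REFERENCES

[S] *Online Fractional Knapsack with Predictions.* Manuscript; the copy used here names no authors.

H.-J. Böckenhauer, D. Komm, R. Královič, and P. Rossmanith. The online knapsack problem: Advice and randomization. *Theoretical Computer Science*, 527, 2014.

M. Daneshvaramoli, H. Karisani, A. Lechowicz, B. Sun, C. Musco, and M. Hajiesmaili. Near-optimal consistency-robustness trade-offs for learning-augmented online knapsack problems. *ICML*, PMLR 267:12459–12489, 2025. arXiv:2406.18752.

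G. B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1), 2001.

S. Im, R. Kumar, M. Montazer Qaem, and M. Purohit. Online knapsack with frequency predictions. *NeurIPS*, 2021.

B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412, 2020.

Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

## A APPENDIX

### A.1 RELATED WORK

**Online knapsack and online search.** The structure of the offline optimum behind (1) is classical (Dantzig, 1957). Mixing simple strategies is also a familiar idea. Böckenhauer et al. (2014) randomize between two strategies for online knapsack. El-Yaniv et al. (2001) identify fractional one-way trading with randomized rules that stop and spend the whole budget at once. Our vector $z$ in Theorem 3.3 is a stopping rule in that spirit, except that it need not be a feasible solution.

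**Learning-augmented algorithms.** Im et al. (2021) study online knapsack with predicted weights for every unit value. The two works closest to this note use only the critical value.

The first is [S], whose proof of the main theorem occupies its equations (20)–(37). That proof uses the bounds in (1). Its equations (31)–(32) also split the prebought profit in the proportion $\hat\omega:1$, a scalar precursor of (2). Our step is to split the decision vector itself and recognize the second part as a packing that fits and earns at least $\hat v$. This removes the separate capacity calculation and both case distinctions.

The second is Daneshvaramoli et al. (2025). We checked `PP-a` and its guarantee against their main text, but did not have their appendix at hand, so our comparison with that proof rests on recollection. As we recall it, the proof follows both the utilization and the profit by induction over the items. Equation (3) is a form of the utilization formula, and we do not claim it as new. The saving in Theorem 3.4 is that the profit never has to be tracked. Theorem 3.3 needs neither invariant.

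### A.2 PROOFS

#### A.2.1 PROOF OF THEOREM 3.1

*Proof.* Let $\mathcal I_1$ consist of $\lceil\hat\omega\rceil$ items of unit value $1$, with equal weights summing to $\hat\omega$. For $M>1$, let $\mathcal I_M$ be $\mathcal I_1$ followed by an item of unit value $M$ and weight $1-1/M$. All these instances have critical value $1$ and critical weight $\hat\omega$. Each has distinct unit values if $\hat\omega\le1$.

The algorithm cannot distinguish the instances during their common prefix. It therefore takes the same expected weight $\mu$ from that prefix in each of them.

On $\mathcal I_1$, competitiveness gives $c\mu\ge m$. On $\mathcal I_M$, it gives

$$c\bigl(\mu+(1-\mu)M\bigr)\ge\mathrm{OPT}(\mathcal I_M)\ge M-1.$$

Dividing by $M$ and letting $M\to\infty$ yields $c(1-\mu)\ge1$. Adding $c\mu\ge m$ gives $c\ge1+m$. □

#### A.2.2 PROOF OF THEOREM 4.1

*Proof.* Since $u\ge\hat v$, we have $0\le y'\le y$, so $y'$ is feasible by (1). The output $z$ of $\mathcal A$ is feasible, and hence so is the average (5).

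Since $\ell\le\hat v$, the solution $x^\star$ uses no item of unit value below $\ell$. Its part above $u$ earns at most $P(y')$, and its remaining part is feasible for $\mathcal I_0$. Therefore

$$\mathrm{OPT}(\mathcal I)\le P(y')+\mathrm{OPT}(\mathcal I_0)\le P(y')+\alpha P(z)=(1+\alpha)P(x),$$

with expected profits if $\mathcal A$ is randomized. □

The first inequality in this display is equation (46) of [S], where it is derived by comparing the critical items of $\mathcal I$ and $\mathcal I_0$.
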